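\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\lone}{\mathcal{L}_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Safely Learning Linear Systems from a Coarse Convex Prior with a Quasi-Polynomial Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider keeping an unknown linear system inside symmetric polytopic state and input constraints when no safe controller is known at the outset.
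The prior is a compact convex set of plants. Each has one-step gain at most $\kappa$ and, if it were known, would admit a linear controller with closed-loop $\lone$ gain at most $\gamma$. Both gains are measured in the norms defined by the constraints.
For fixed $\kappa$ and $\gamma$, we give a randomized controller that with high probability satisfies the constraints forever. It tolerates every initial state and disturbance sequence that is smaller than the state constraint set by a factor quasi-polynomial in the number $m$ of constraints.
It finds a stabilizing feedback in $\mathrm{polylog}(m)$ steps of one trajectory, although the plant may be dense, underactuated, and unstable in every mode.
For box constraints and a prior that is a ball in the induced $\ell_\infty$ norm, the factor is $\exp(O(\log^4 m))$.
On one such ball, deterministic controllers need a factor $\exp(\Omega(\sqrt m))$ and randomized ones need $\Omega(\sqrt m/\log m)$.
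\end{abstract}

\section{Introduction}

A controller that learns as it runs must respect its constraints from the first step, when it knows the least.
Dean, Tu, Matni and Recht~\cite{dean} showed how to collect data safely from an unknown linear system with polytopic constraints. They need a prior so accurate that one linear controller is safe for every plant in it.
Their certificate includes a small-gain condition: the radius of the prior in the $\ell_\infty\to\ell_\infty$ norm, times the $\lone$ norm of the closed loop, must be below one.
With a coarser prior the method cannot start, however loose the constraints are.

We ask what it costs to do without such a controller. We measure the cost by the \emph{margin}, the factor by which the state constraint set must exceed the disturbances.
The known answer is discouraging. For plants bounded in spectral norm, Chen and Hazan~\cite{chen} proved that every controller, randomized or not, can be forced into a transient exponential in the dimension.

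In this paper, we show that the exponential disappears when the plants are bounded in the norms defined by a polytope with $m$ pairs of facets.
We assume that the prior is convex, that its plants have one-step gain at most $\kappa$, and that each of them \emph{separately} admits a linear controller with margin $\gamma$.
For fixed $\kappa$ and $\gamma$, a margin of $\exp(\mathrm{polylog}(m/\delta))$ then suffices to stay safe forever with probability $1-\delta$ (Theorem~\ref{thm:main}).
We assume no small-gain condition, sparsity, controllability, or bound on the number of unstable modes, and the disturbances are adversarial.
The controller experiments for $\mathrm{polylog}(m/\delta)$ steps and then commits to a periodic linear feedback, on top of which excitation can be injected safely.
The constants depend very strongly on $\kappa$ and $\gamma$, so this is a result about scaling with the size of the system.

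We also show that the failure probability cannot be removed (Theorem~\ref{thm:lower}).
For a simple ball of plants, as soon as the radius passes the small-gain threshold, every deterministic controller needs margin $\exp(\Omega(\sqrt m))$. Randomized controllers still need margin $\Omega(\sqrt m/\log m)$.
Random excitation is usually regarded as a cost to safety, but for this prior it is what makes a subexponential margin possible.

The method does not identify the plant. It rests on two observations.
First, a periodic feedback is stabilizing once it makes the response to a fading random input decay for $O(\log m)$ steps, in the sense that the variance of every constraint decays.
Second, each constraint evolves by a linear rule of bounded $\ell_1$ norm, which an online learner predicts well in most rounds.
Different constraints may be mispredicted in different rounds, so no single round need produce a good controller.
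But the state is affine in the planned inputs, and the \emph{average} of the plans is good for all constraints at once.

Work following~\cite{dean} has concentrated on regret. Li et al.~\cite{li} obtain $\tilde O(T^{2/3})$ regret under robust constraints, assuming a common stabilizing gain and an initially feasible robust program.
Schiffer and Janson~\cite{schiffer} obtain $\tilde O(\sqrt T)$ regret for scalar systems with a known safe controller, and Hutchinson et al.~\cite{hutchinson} obtain this rate under chance constraints.
Saligrama~\cite{saligrama} gives examples in which safety forces linear regret.
Our question concerns the stage before a safe controller is available.

Without an initial controller, Chen and Hazan~\cite{chen} give an upper bound exponential in the system size.
Ho et al.~\cite{ho21} pair a known-model design with online selection of consistent models, and Yu et al.~\cite{yu} develop this approach for networks of known topology. Ho~\cite{ho26} finds the exact minimax peak for a scalar plant.
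Hu et al.~\cite{hu} reduce the transient when there are few unstable modes.
Amsel et al.~\cite{amsel} study the related problem of approximating a structured matrix from few matrix-vector products.
We know of no published subexponential bound for the class considered here.

Several of our tools are borrowed.
Training a time-varying policy stage by stage, and alternating planning with no-regret model fitting, are ideas of Ross and Bagnell~\cite{ross10,ross12}.
Regressing true states on predicted ones is due to Venkatraman et al.~\cite{dad}.
Our learner combines the $p$-norm algorithm~\cite{gentile} with the reweighting used in online learning with vector costs~\cite{kesselheim}.
Geometrically growing experiments appear in~\cite{chen}, random rounding is used for reproducibility in~\cite{impagliazzo}, and the use of periodic feedback against model uncertainty is classical~\cite{kpt}.

Throughout, the state is observed exactly and evolves as
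\begin{equation}\label{eq:dyn}
x_{t+1}=A_\star x_t+B_\star u_t+w_t=\theta_\star z_t+w_t,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^d$, $z_t=(x_t,u_t)$, and the plant $\theta_\star=[A_\star\ B_\star]$ is unknown. The constraint sets are
\[
\calX=\{x:\norm{F_xx}_\infty\le1\},\qquad \calU=\{u:\norm{F_uu}_\infty\le1\},
\]
where $F_x\in\R^{m_x\times n}$ and $F_u\in\R^{m_u\times d}$ have full column rank. We put $F=\mathrm{diag}(F_x,F_u)$ and $m=m_x+m_u$.

\subsection{Notation}

Norms without a subscript are those defined by the constraints:
\[
\norm x=\norm{F_xx}_\infty,\qquad\norm u=\norm{F_uu}_\infty,\qquad\norm z=\norm{Fz}_\infty .
\]
Thus safety means $\norm{z_t}\le1$. A matrix between two of these spaces carries the induced norm.
We write $W_i$ for row $i$ of $W$, $\norm W_\infty=\max_i\norm{W_i}_1$, and $F^+$ for the pseudoinverse.
If $H$ maps the space with constraint matrix $F_1$ to the one with constraint matrix $F_2$, then the Hahn--Banach theorem, applied to each row of $F_2H$, gives
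\begin{equation}\label{eq:lift}
\norm H\le c\quad\iff\quad F_2H=WF_1\ \text{ for some $W$ with }\norm W_\infty\le c .
\end{equation}
For a random state $y$ let $\rms(y)=\max_i\big(\E[(F_xy)_i^2]\big)^{1/2}$, and likewise for a random input.
By~\eqref{eq:lift} and Minkowski's inequality, every fixed matrix $H$ satisfies
\begin{equation}\label{eq:rms}
\rms(Hy)\le\norm H\rms(y).
\end{equation}
A \emph{sign vector} has independent entries uniform on $\{-1,1\}$. The letter $C$ denotes constants that depend only on $\kappa$ and $\gamma$.

\subsection{System Responses}

Following system level synthesis~\cite{sls}, a \emph{response} of a plant $\theta$ is a sequence of matrices
\[
\Phi(t)=\begin{bmatrix}\Phi_x(t)\\ \Phi_u(t)\end{bmatrix},\qquad \Phi_x(0)=I,\qquad \Phi_x(t+1)=\theta\,\Phi(t)\quad(t\ge0).
\]
The closed loops of linear time-invariant dynamic controllers have the form $z_t=\Phi(t)x_0+\sum_{s<t}\Phi(s)w_{t-1-s}$.
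The $\lone$ norm of a sequence of matrices is
\[
\norm\Phi_{\lone}=\sup\Big\{\Big\lVert\sum_{t\le T}\Phi(t)v_t\Big\rVert:\ T\ge0,\ \norm{v_t}\le1\Big\}.
\]
It is the induced norm of convolution on bounded sequences, so it is submultiplicative.
The closed loop is safe for all initial states and disturbances in $\gamma^{-1}\calX$ exactly when $\norm\Phi_{\lone}\le\gamma$.

\subsection{Safe Learning Problem}

\begin{assumption}\label{ass}
The plant $\theta_\star$ lies in a known compact convex set $\Theta$. There are known $\kappa,\gamma\ge1$ such that every $\theta\in\Theta$ satisfies $\norm\theta\le\kappa$ and has a response with $\norm\Phi_{\lone}\le\gamma$.
\end{assumption}

The first bound says that $A\calX+B\calU\subseteq\kappa\calX$.
The second says that the known-model problem is feasible for each plant, with disturbance set $\gamma^{-1}\calX$. The controller may differ from plant to plant.

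We call the problem \emph{separable} if $F_x,F_u$ are square and diagonal and $\Theta$ is a product of sets, one for each row of $\theta$.
The main example has box constraints and the $\ell_\infty$ prior of~\cite{dean},
\[
\Theta=\{[A\ B]:\norm{A-\widehat A}_\infty\le\epsilon_A,\ \norm{B-\widehat B}_\infty\le\epsilon_B\}.
\]

A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed.
It is \emph{$(\sigma,\delta)$-safe} if for every $\theta_\star\in\Theta$ there is a set of seeds of probability at least $1-\delta$ on which
\[
\norm{x_0}\le\sigma\ \text{ and }\ \sup_t\norm{w_t}\le\sigma\qquad\Longrightarrow\qquad\sup_t\norm{z_t}\le1 .
\]
Its margin is $1/\sigma$. The same set of seeds must serve all disturbance sequences, so the adversary may know both the plant and the seed.

Assumption~\ref{ass} is in force in Sections~\ref{sec:periodic}--\ref{sec:single}. We fix
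\[
\rho=\frac{2\gamma}{2\gamma+1},\qquad h=\lceil(2\gamma+1)\log(16\gamma)\rceil,\qquad\beta=4\kappa\gamma,\qquad b=h\kappa^h,
\]
and note that $2\gamma\rho^h\le1/8$.

\section{Constraint-Satisfying Periodic Control}\label{sec:periodic}

We first describe the controllers to be learned. We then reduce their worst-case safety to a bound on variances.

\subsection{Plans for a Known Model}

A bounded response can be made to decay at a rate that does not depend on the dimension. The proof uses the Neumann series argument of robust system level synthesis~\cite{virtual}.

\begin{lemma}\label{lem:decay}
Every $\theta\in\Theta$ has a response with $\norm{\Phi(t)}\le2\gamma\rho^t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\Psi$ be a response with $\norm\Psi_{\lone}\le\gamma$, viewed as a formal power series in $\zeta$, so that $\zeta\theta\Psi=\Psi_x-I$.
Put $D=(\Psi_x-I)/(2\gamma)$. This series has no constant term, and $\norm D_{\lone}\le1/2$.
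Since $\rho^{-1}-1=1/(2\gamma)$, we have $\Psi_x-\rho^{-1}\zeta\theta\Psi=I-D$.
Hence $\Psi'=\Psi(I-D)^{-1}$ satisfies $\norm{\Psi'}_{\lone}\le2\gamma$ and $\Psi'_x-\rho^{-1}\zeta\theta\Psi'=I$.
Take $\Phi(t)=\rho^t\Psi'(t)$.
\end{proof}

It follows that the following conditions are feasible for every $\theta\in\Theta$:
\begin{equation}\label{eq:plan}
\Phi_x(0)=I,\qquad\norm{\Phi_x(h)}\le\tfrac18,\qquad
\Phi_x(s+1)=\theta\Phi(s),\quad\norm{\Phi(s)}\le2\gamma\quad(0\le s<h).
\end{equation}
By~\eqref{eq:lift} they can be written as linear constraints. We call their solution of least Euclidean norm the \emph{plan} for $\theta$.

A \emph{block gain} is a tuple $U=(U(0),\dots,U(h-1))$ of $d\times n$ matrices with $\norm{U(s)}\le2\gamma$.
Applying it from time $t_0$ means playing $u_{t_0+s}=U(s)x_{t_0}$ for $0\le s<h$, possibly plus an excitation $\eta_{t_0+s}$.
The input part of a plan is a block gain, and so is any average of block gains.
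With no disturbance or excitation, a block multiplies the state by
\[
M(U)=A_\star^h+\sum_{s<h}A_\star^{h-1-s}B_\star U(s),
\]
which is affine in $U$.

We record a crude growth bound. If block gains are applied one after another, and the initial state, disturbances and excitations all have norm at most $a$, then
\begin{equation}\label{eq:growth}
\norm{x_t}\le\beta^ta,\qquad\norm{z_t}\le\beta^{t+1}a .
\end{equation}
Indeed, the first bound up to time $t$ gives $\norm{z_t}\le3\gamma\beta^ta$, and then $\norm{x_{t+1}}\le3\kappa\gamma\beta^ta+a\le\beta^{t+1}a$.
In particular $\norm{M(U)}\le\beta^h$.

\subsection{From Random Inputs to Worst-Case Disturbances}

Let $J$ be the least positive integer with $96\gamma^2b\sqrt{mhJ}\le2^J$, and put
\[
\Gamma=\beta^{hJ},\qquad\nu_j=2b\,2^{-j}.
\]
Since $m\ge2$, we have $J\le C\log m$ and $\Gamma\le m^C$.

Given block gains $U_1,\dots,U_J$, the \emph{test process} runs the true plant from the zero state with no disturbance.
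In block $j$ it applies $U_j$ with the excitation
\begin{equation}\label{eq:excite}
\eta_t=2^{-j}F_u^+\xi_t,
\end{equation}
where the $\xi_t\in\R^{m_u}$ are independent sign vectors. Let $\bar x_j$ be its state after $j$ blocks.
As $F_uF_u^+$ is an orthogonal projection, $\rms(F_u^+\xi_t)\le1$ and $\norm{F_u^+\xi_t}\le\sqrt m$. By~\eqref{eq:rms},
\begin{equation}\label{eq:rec}
\rms(\bar x_j)\le\rms\big(M(U_j)\bar x_{j-1}\big)+b\,2^{-j}.
\end{equation}

\begin{theorem}\label{thm:periodic}
Suppose that $\rms(\bar x_J)\le\nu_J$. Then $\norm{M(U_J)\cdots M(U_1)}\le1/2$.
If $U_1,\dots,U_J$ are applied cyclically, and all disturbances and excitations have norm at most $a$, then
\begin{equation}\label{eq:iss}
\norm{z_t}\le\Gamma\big(2^{-\lfloor t/(hJ)\rfloor}\norm{x_0}+2\Gamma a\big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The hypothesis involves only states that the inputs can reach, whereas the conclusion covers every initial state. This is why controllability is not needed.

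\begin{proof}
Let $\norm{x_0}\le1$, and let $(x_t,u_t)$ be the closed-loop trajectory with no disturbance or excitation.
Let $(x_t^\circ,u_t^\circ)=\Phi(t)x_0$, where $\Phi$ is the response of $\theta_\star$ given by Lemma~\ref{lem:decay}.
The difference $(x',u')=(x-x^\circ,u-u^\circ)$ is a trajectory of the true plant from the zero state.
For $t=t_0+s$ with $t_0=(j-1)h$ and $0\le s<h$,
\[
u'_t=U_j(s)x'_{t_0}+\eta'_t,\qquad\eta'_t=U_j(s)x^\circ_{t_0}-u_t^\circ,\qquad
\norm{\eta'_t}\le6\gamma^2\rho^{t_0}\le12\gamma^2\,2^{-j}.
\]
So $x'$ is the test process with $\xi_t$ replaced by $\xi'_t=2^jF_u\eta'_t$, and $\norm{\xi'_t}_\infty\le12\gamma^2$.

Write $\bar x_J=H\xi$, where $\xi$ stacks the at most $mhJ$ signs. By hypothesis, each row of $F_xH$ has Euclidean norm at most $\nu_J$.
By the Cauchy--Schwarz inequality and the choice of $J$,
\[
\norm{x'_{hJ}}=\norm{H\xi'}\le12\gamma^2\sqrt{mhJ}\,\nu_J\le1/4 .
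\]
Since $\norm{x^\circ_{hJ}}\le1/8$, the first claim follows.

By linearity and~\eqref{eq:growth}, one period takes a state of norm $c$ to a state of norm at most $c/2+\Gamma a$.
After $l$ periods the norm is therefore at most $2^{-l}\norm{x_0}+2\Gamma a$. Applying~\eqref{eq:growth} within the next period gives~\eqref{eq:iss}.
\end{proof}

\section{Contraction Guarantees}\label{sec:contract}

How many experiments does it take to find a block gain that shrinks a given random state? We show that a polylogarithmic number is enough.

In view of~\eqref{eq:lift}, we work with the compact convex set
\[
\calW=\{W\in\R^{m_x\times m}:\ \norm W_\infty\le\kappa,\ \ WF=F_x\theta\text{ for some }\theta\in\Theta\}.
\]
Each $W\in\calW$ represents the plant $F_x^+WF\in\Theta$, and some $W^\star\in\calW$ represents $\theta_\star$.
In the separable case $\calW$ is a product over its rows. Put $q=2+\log m$, and
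\[
\mu=2\ \text{ in the separable case},\qquad\mu=4\log_2(2m)\ \text{ otherwise}.
\]
We need a learner that stays in $\calW$, so that a plan always exists, and that does well on every row at once.

\begin{lemma}\label{lem:online}
Fix $N\ge1$ and $G>0$, and put $r=6\kappa G\sqrt{qN}$.
In rounds $k=1,\dots,N$, a learner picks $W^k\in\calW$ and is then shown convex losses $f_i^k:\R^m\to[0,\infty)$, $i\le m_x$, each $G$-Lipschitz for the $\ell_1$ norm.
There is a deterministic learner such that, for every $k'\le N$ and every $W^\star\in\calW$,
\[
\max_i\sum_{k\le k'}f_i^k(W_i^\star)\le r\qquad\Longrightarrow\qquad\max_i\sum_{k\le k'}f_i^k(W_i^k)\le\mu r .
\]
\end{lemma}

The learner and the proof are given in Appendix~\ref{app:online}.

Let $y$ be a random state that is a fixed linear function of a sign vector, with $\rms(y)\le1$. Given $\delta'\in(0,1)$, set
\begin{gather*}
Y=\sqrt{2\log(400m)},\qquad G=4\gamma(Y+1),\qquad\omega=\frac1{4\kappa\mu},\\
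N=\Big\lceil10^6\,Y^2\big((4\kappa\mu)^{2h}\gamma^2q+\beta^{2h}\log(m/\delta')\big)\Big\rceil,\qquad\eps=\frac1{6\kappa\gamma N}.
\end{gather*}
The \emph{averaging procedure} runs the learner of Lemma~\ref{lem:online}. Round $k$ has three steps.
\begin{enumerate}
\item Compute the plan $\Phi^k$ for the plant represented by $W^k$.
\item Draw a copy $y^k$ of $y$, independent of all earlier rounds. Apply the block gain $\Phi_u^k$ to the true plant from $x_0=y^k$, with no disturbance or excitation. Obtain records $\tilde x_0,\dots,\tilde x_h$ with $\norm{\tilde x_s-x_s}\le\eps$.
\item If $\norm{\tilde x_0}>Y+1$, show the learner zero losses. Otherwise show it
\begin{equation}\label{eq:loss}
f_i^k(v)=\sum_{s<h}\omega^s\,\big|(F_x\tilde x_{s+1})_i-\ip{v}{F\Phi^k(s)\tilde x_0}\big| .
\end{equation}
\end{enumerate}
The output is the block gain $U=\frac1N\sum_k\Phi_u^k$.

\begin{theorem}\label{thm:contract}
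With probability at least $1-\delta'$, the output satisfies $\rms(M(U)y)\le1/4$, where $\rms$ is taken over $y$ with $U$ held fixed.
\end{theorem}

The loss~\eqref{eq:loss} regresses the observed next state on the \emph{planned} state and input.
The learner's own loss is then the deviation of the plant from the plan, while the loss of $W^\star$ is controlled by the deviation one step earlier.
The weights $\omega^s$ turn this into a self-bounding inequality.

\begin{proof}
\emph{Step 1: the deviations are small on average in every row.}
The losses are $G$-Lipschitz, since $\sum_s\omega^s\le2$ and $\norm{\Phi^k(s)\tilde x_0}\le2\gamma(Y+1)$ whenever~\eqref{eq:loss} is used.
Consider such a round. Put $e_s=F_x(\tilde x_s-\Phi_x^k(s)\tilde x_0)$, so that $e_0=0$.
By~\eqref{eq:plan} we have $W^kF\Phi^k(s)=F_x\Phi_x^k(s+1)$, and hence
\begin{equation}\label{eq:own}
f_i^k(W_i^k)=\sum_{s<h}\omega^s|e_{s+1,i}| .
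\end{equation}
The true trajectory satisfies $F_xx_{s+1}=W^\star Fz_s$ with $z_s=(x_s,\Phi_u^k(s)x_0)$.
The vector $F(z_s-\Phi^k(s)\tilde x_0)$ differs from $(e_s,0)$ by at most $2\gamma\eps$ in each entry. Therefore
\[
\big|(F_x\tilde x_{s+1})_i-\ip{W_i^\star}{F\Phi^k(s)\tilde x_0}\big|\le\sum_{l\le m_x}|W^\star_{il}|\,|e_{s,l}|+3\kappa\gamma\eps .
\]
Multiply by $\omega^s$ and sum over $s$. Using $e_0=0$ and~\eqref{eq:own}, we get
\begin{equation}\label{eq:self}
f_i^k(W_i^\star)\le\omega\sum_{l\le m_x}|W_{il}^\star|\,f_l^k(W_l^k)+\frac1N .
\end{equation}
This also holds in rounds with zero losses.

Let $a_k=\max_if_i^k(W_i^k)$. The Lipschitz property,~\eqref{eq:self} and $\kappa\omega\le1/8$ give $a_k\le2\kappa G+a_k/8+1$. Thus $a_k\le3\kappa G\le r$.
Define
\[
L_{k'}=\max_i\sum_{k\le k'}f_i^k(W_i^\star),\qquad S_{k'}=\max_i\sum_{k\le k'}f_i^k(W_i^k).
\]
The coefficients $|W^\star_{il}|$ do not depend on $k$, so summing~\eqref{eq:self} gives $L_{k'}\le S_{k'}/(4\mu)+1$.
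If $L_{k'-1}\le r$, then Lemma~\ref{lem:online} gives $S_{k'}\le\mu r+a_{k'}\le2\mu r$, and hence $L_{k'}\le r/2+1\le r$.
By induction $L_N\le r$, and so
\begin{equation}\label{eq:SN}
S_N\le\mu r .
\end{equation}
This bound holds for every outcome.

\emph{Step 2: from samples to variances.}
Put $E^k=M(\Phi_u^k)-\Phi_x^k(h)$. This matrix is determined by the rounds before $k$, and $\norm{E^k}\le2\beta^h$.
Fix a row $i$. Given the earlier rounds, $X^k=(F_xE^ky^k)_i$ is a linear combination of independent signs. Let $\varsigma_i^k$ be its conditional standard deviation.
Its fourth moment is at most $3(\varsigma_i^k)^4$, so by H\"older's inequality its mean absolute value is at least $\varsigma_i^k/\sqrt3$.
By Hoeffding's inequality, $\norm{y^k}>Y$ has probability at most $2me^{-Y^2/2}=1/200$.

Let $Z^k=|X^k|\,\mathbf 1\{\norm{y^k}\le Y\}$. Then $0\le Z^k\le2\beta^hY$, and by the Cauchy--Schwarz inequality
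\[
\E[Z^k\mid\text{earlier rounds}]\ge\Big(\frac1{\sqrt3}-\frac1{\sqrt{200}}\Big)\varsigma_i^k\ge\frac{\varsigma_i^k}2 .
\]
If $\norm{y^k}\le Y$, then round $k$ uses~\eqref{eq:loss}, and $|X^k|\le|e_{h,i}|+2\eps$.
So~\eqref{eq:own} and~\eqref{eq:SN} give $\sum_kZ^k\le\omega^{1-h}\mu r+2N\eps$.
Apply the Azuma--Hoeffding inequality and a union bound over the rows. With probability at least $1-\delta'$, for every $i$,
\[
\frac1N\sum_k\varsigma_i^k\le24\gamma Y(4\kappa\mu)^h\sqrt{\frac qN}+\frac1N+3\beta^hY\sqrt{\frac{\log(m/\delta')}N}\le\frac18,
\]
since each of the three terms is at most $1/24$.

\emph{Step 3: averaging.}
Because $M$ is affine, $M(U)=\frac1N\sum_k\big(E^k+\Phi_x^k(h)\big)$.
By~\eqref{eq:rms} and~\eqref{eq:plan}, $\rms(\Phi_x^k(h)y)\le1/8$. Minkowski's inequality, applied in each row, now gives
\[
\rms(M(U)y)\le\max_i\frac1N\sum_k\Big(\varsigma_i^k+\frac18\Big)\le\frac14 .\qedhere
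\]
\end{proof}

\section{Learning on a Single Trajectory}\label{sec:single}

It remains to carry out these experiments with disturbances and without resets.
We make each experiment much larger than the one before, and we round the data so that the disturbances leave no trace in it.

Fix $\delta\in(0,1)$, take $N$ and $\eps$ from Section~\ref{sec:contract} with $\delta'=\delta/(2J)$, and put
\[
R=\frac{4\cdot2^J\,\Gamma^2m^2JN(h+1)}{\eps\delta},\qquad\sigma=\frac1{2\Gamma^2\sqrt m\,R^{JN}},\qquad\lambda_\ell=\sigma R^\ell .
\]
To \emph{record} a vector $x\in\R^n$, round each entry of $F_xx$ down to a grid of spacing $\eps/\sqrt m$ with a fresh uniformly random offset, and multiply the result by $F_x^+$.
Since $F_xF_x^+$ is an orthogonal projection, the record $\tilde x$ satisfies $\norm{\tilde x-x}\le\eps$.

For $j=1,\dots,J$, the controller computes $U_j$ by a new run of the averaging procedure.
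Step 2 of round $k$ is replaced by the following \emph{rollout}, numbered $\ell=(j-1)N+k$, which starts from the current state.
\begin{enumerate}
\item[(a)] Apply $U_1,\dots,U_{j-1}$ in turn, with $\lambda_\ell$ times the excitation~\eqref{eq:excite}, using fresh signs.
\item[(b)] Apply $\Phi_u^k$ with no excitation. Divide the $h+1$ states of this block by $\lambda_\ell\nu_{j-1}$ and record them.
\end{enumerate}
The last rollout ends at a fixed time $T_0\le hNJ^2$. From then on the controller applies $U_1,\dots,U_J$ cyclically.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\delta\in(0,1)$ and $\Lambda=\log(2m/\delta)$.
Let $\alpha=4$ in the separable case and $\alpha=2h+4$ otherwise, where $h=\lceil(2\gamma+1)\log(16\gamma)\rceil$.
There is a constant $C$, depending only on $\kappa$ and $\gamma$, such that the controller above is $(\sigma,\delta)$-safe and
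\[
1/\sigma\le\exp(C\Lambda^\alpha),\qquad T_0\le C\Lambda^\alpha .
\]
On the same set of seeds, the periodic feedback used after $T_0$ exponentially stabilizes the true plant.
The constraints also remain satisfied if, from time $T_0$ on, the disturbances and an arbitrary added excitation have norm at most $m^{-C}$.
\end{theorem}

The dimensions of the plant and of the prior enter only through $\log m$.
Each round solves one quadratic program, for the plan, and one convex program over $\calW$. We assume that these are solved exactly.
The last claim provides what the identification stage in~\cite{dean} starts from, namely a safe feedback with room for persistent excitation.
For stochastic disturbances, a least-squares error bound that allows time-varying feedback is given in~\cite[Theorem~1]{li}.

\begin{proof}
\emph{Step 1: the rollouts are safe for every seed.}
We claim that rollout $\ell$ starts from a state of norm at most $\Gamma\sqrt m\,\lambda_{\ell-1}$. This holds for $\ell=1$, as $\lambda_0=\sigma$.
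Suppose that it holds for $\ell$. Since $R\ge\Gamma$, the starting state, disturbances and excitations of this rollout all have norm at most $\sqrt m\,\lambda_\ell$.
The rollout has at most $hJ$ steps. By~\eqref{eq:growth}, all its states and inputs have norm at most $\Gamma\sqrt m\,\lambda_\ell$, which proves the claim for $\ell+1$.
As $\Gamma\sqrt m\,\lambda_{JN}=1/(2\Gamma)$, the constraints hold before $T_0$, and $\norm{x_{T_0}}\le1/(2\Gamma)$.

\emph{Step 2: a reference run learns a good feedback.}
For the analysis only, consider a \emph{reference run} with the same seed, in which every rollout starts from zero and there are no disturbances.
Its outcome depends only on the seed and $\theta_\star$.
Given $U_1,\dots,U_{j-1}$, its $j$th stage is exactly the averaging procedure for $y=\bar x_{j-1}/\nu_{j-1}$.
If $\rms(\bar x_{j-1})\le\nu_{j-1}$, then Theorem~\ref{thm:contract} and~\eqref{eq:rec} give
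\[
\rms(\bar x_j)\le\nu_{j-1}/4+b\,2^{-j}=\nu_j
\]
with conditional probability at least $1-\delta'$.
Since $\bar x_0=0$, the reference run satisfies $\rms(\bar x_J)\le\nu_J$ with probability at least $1-\delta/2$.

\emph{Step 3: the real run learns the same feedback.}
Put $\tau=2^J\Gamma^2\sqrt m/R$. The reference run rounds at most $mJN(h+1)$ scalars, and each is independent of the offset of its own grid.
Each is therefore within $\tau$ of a grid point with probability at most
\[
\frac{2\tau\sqrt m}{\eps}=\frac{\delta}{2mJN(h+1)} .
\]
With probability at least $1-\delta/2$, none of them is. Fix such a seed, and any initial state and disturbances of norm at most $\sigma$.

Suppose that the two runs have the same records before rollout $\ell$. Then they use the same gains and excitations in rollout $\ell$.
Their difference is the response to the real starting state and disturbances. By Step 1 and~\eqref{eq:growth}, it has norm at most $\Gamma^2\sqrt m\,\lambda_{\ell-1}$.
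After division by $\lambda_\ell\nu_{j-1}\ge\lambda_\ell2^{-J}$, this is at most $\tau$. So the records of rollout $\ell$ also coincide.
By induction, the two runs produce the same $U_1,\dots,U_J$.

\emph{Step 4: conclusion.}
The events of Steps 2 and 3 hold together with probability at least $1-\delta$, and neither involves the disturbances.
On their intersection, Theorem~\ref{thm:periodic} applies from time $T_0$ and gives exponential stability.
If the later disturbances and excitations have norm at most $a=1/(4\Gamma^2)$, then~\eqref{eq:iss} gives
\[
\norm{z_t}\le\Gamma\Big(\frac1{2\Gamma}+\frac1{2\Gamma}\Big)=1\qquad(t\ge T_0).
\]
We have both $a\ge\sigma$ and $a\ge m^{-C}$.

Finally, $Y^2$, $q$, $\mu$, $J$, $\log\Gamma$ and $\log(m/\delta')$ are all at most $C\Lambda$, and $\mu=2$ in the separable case.
Hence $N\le C\Lambda^{\alpha-2}$ and $\log R\le C\Lambda$.
So $T_0\le hNJ^2$ and $\log(1/\sigma)=JN\log R+\log(2\Gamma^2\sqrt m)$ are both at most $C\Lambda^\alpha$.
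\end{proof}

\section{Examples and Lower Bounds}

In this section $\calX$ and $\calU$ are unit cubes.
Consider first a high-dimensional relative of the double integrator,
\[
x^{(1)}_{t+1}=A_1x^{(1)}_t+x^{(2)}_t+w^{(1)}_t,\qquad
x^{(2)}_{t+1}=A_2x^{(1)}_t+A_3x^{(2)}_t+u_t+w^{(2)}_t,
\]
where all we know is that $\norm{A_i}_\infty\le\epsilon$, for an arbitrary constant $\epsilon$.
The plant is underactuated, and the uncertainty in $A_1$ lies outside the range of the input.
For known matrices, the input $u=-A_1(A_1x^{(1)}+x^{(2)})-A_2x^{(1)}-A_3x^{(2)}$ is deadbeat in two steps.
Assumption~\ref{ass} therefore holds with $\kappa$ and $\gamma$ depending only on $\epsilon$.
The problem is separable, so a margin of $\exp(O(\log^4(n/\delta)))$ suffices.

For lower bounds, we use the simpler prior
\[
\Theta_\epsilon=\{[A\ I]:\ A\in\R^{n\times n},\ \norm A_\infty\le\epsilon\},\qquad m=2n .
\]
If $\epsilon<1$, the zero input is safe with margin $1/(1-\epsilon)$ in every dimension.
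If $\epsilon>1$, the feedback $u=-Ax$ shows that Assumption~\ref{ass} holds with $\kappa=1+\epsilon$ and $\gamma=\epsilon$, so Theorem~\ref{thm:main} applies with $\alpha=4$.

\begin{theorem}\label{thm:lower}
For each $\epsilon>1$ there is $c_\epsilon>0$ such that the following hold for the prior $\Theta_\epsilon$ and all sufficiently large $n$.
\begin{enumerate}
\item[(i)] A deterministic $(\sigma,0)$-safe controller has $1/\sigma\ge\exp(c_\epsilon\sqrt n)$.
\item[(ii)] A randomized $(\sigma,1/2)$-safe controller has $1/\sigma\ge c_\epsilon\sqrt n/\log n$.
\end{enumerate}
\end{theorem}

Part (i) also covers any scheme that injects noise but is safe for every value of that noise, since its seed can be fixed.
The proof moves the state into a new direction at each step, as in~\cite{chen}. The directions are chosen flat and disjointly supported, which keeps the row sums bounded.

\begin{proof}
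Take disjoint sets $I_0,\dots,I_T$ of $n_0$ coordinates each. Let $v_l\in[-1,1]^n$ be supported on $I_l$, with $v_0$ the indicator of $I_0$. The matrix
\[
A=\frac\epsilon{n_0}\sum_{l<T}v_{l+1}v_l^\top
\]
has $\norm A_\infty\le\epsilon$. Feed the controller the states
\[
x_0=\sigma v_0,\qquad x_{t+1}=u_t+\frac\epsilon{n_0}\sum_{l\le t}v_{l+1}\ip{v_l}{x_t}\qquad(0\le t<T).
\]
Then $x_t$ and $u_t$ depend only on the seed and on $v_0,\dots,v_t$.
For $l>t$, the state $x_t$ agrees with $u_{t-1}$ on $I_l$, where $u_{-1}=0$. So these states form the trajectory of $[A\ I]$ under the disturbances
\[
w_t=-\frac\epsilon{n_0}\sum_{t<l<T}v_{l+1}\ip{v_l}{u_{t-1}} .
\]
The numbers $a_t=\ip{v_t}{x_t}/n_0$ satisfy $a_0=\sigma$, $|a_t|\le\norm{x_t}_\infty$, and
\begin{equation}\label{eq:amp}
a_{t+1}=\epsilon\,\frac{\norm{v_{t+1}}_2^2}{n_0}\,a_t+\frac{\ip{v_{t+1}}{u_t}}{n_0}.
\end{equation}

(i) Take $n_0=\lfloor\sqrt n\rfloor$ and $T=\lfloor(1-\epsilon^{-1/2})n_0\rfloor$, so that $(T+1)n_0\le n$.
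Once $u_t$ is determined, choose $v_{t+1}$ to be a vertex of the polytope of vectors in $[-1,1]^{I_{t+1}}$ orthogonal to $u_0,\dots,u_t$.
There are at most $T$ equality constraints, so at least $n_0-T$ entries of $v_{t+1}$ equal $\pm1$.
All the $w_t$ vanish, and~\eqref{eq:amp} gives $a_{t+1}\ge\sqrt\epsilon\,a_t$. Safety forces $\sigma\epsilon^{T/2}\le a_T\le1$.

(ii) Take $T=\lceil\log n/\log\epsilon\rceil$ and $n_0=\lfloor n/(T+1)\rfloor$.
Let $v_1,\dots,v_T$ be independent sign vectors on their supports, independent of the seed, and put $\tau=\sqrt{2\log(8T^2)/n_0}$.
For $t<l$, the input $u_t$ is independent of $v_l$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,
\[
\norm{u_t}_\infty\le1\ \Longrightarrow\ |\ip{v_l}{u_t}|\le n_0\tau\qquad\text{for all }0\le t<l\le T .
\]
With probability at least $1/2$, the seed is a safe one for the plant $[A\ I]$. Fix an outcome in both events.

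Put $c'=\max\{\epsilon,1/(\epsilon-\sqrt\epsilon)\}$ and suppose that $\sigma\ge c'\tau$.
If $w_0,\dots,w_{t-1}$ have norm at most $\sigma$, then safety and causality imply that $u_0,\dots,u_t$ lie in the unit cube. Hence $\norm{w_t}_\infty\le\epsilon\tau\le\sigma$.
By induction the whole trajectory is admissible.
By~\eqref{eq:amp}, $a_t\ge\sigma$ implies $a_{t+1}\ge\epsilon a_t-\tau\ge\sqrt\epsilon\,a_t$. So $1\ge a_T\ge\sigma\epsilon^{T/2}\ge\sigma\sqrt n$.
In all cases, then, $\sigma\le\max\{c'\tau,n^{-1/2}\}$, which is $O(\log n/\sqrt n)$ for fixed $\epsilon$.
\end{proof}

\section{Discussion}

For convex priors with bounded gains, we have shown that safe learning does not need one controller that is safe for the whole prior.
Feasibility of each plant separately is enough, at the price of a small failure probability and a margin quasi-polynomial in the number of constraints.
This is consistent with the exponential lower bound of~\cite{chen}. The matrices used there have row sums of order $\sqrt n$, and a polytope needs exponentially many facets to approximate a Euclidean ball.

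Several questions remain open.
For randomized controllers our lower bound is polynomial and our upper bound is quasi-polynomial, and we do not know whether a polynomial margin suffices.
Our constant $C$ grows exponentially with the planning horizon $h$, because plans are tested in open loop, and for nonseparable problems the exponent $\alpha$ grows with $h$ as well.
The proof uses convexity to keep the learner among plants that have a plan, so it does not cover the nonconvex class of all plants with given $\kappa$ and $\gamma$.
Nor does it cover plants for which only nonlinear feedback attains a bounded margin.

\appendix
\section{Proof of Lemma~\ref{lem:online}}\label{app:online}

Let $p=q/(q-1)\in(1,2]$ and $\psi(v)=\frac{q-1}2\norm v_p^2$, and let
\[
D(v,v')=\psi(v)-\psi(v')-\ip{\nabla\psi(v')}{v-v'} .
\]
We use the standard fact that $\psi$ is $1$-strongly convex for the $\ell_p$ norm, that is, $D(v,v')\ge\frac12\norm{v-v'}_p^2$~\cite{bcl,gentile}.
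We also have $\norm{\nabla\psi(v')}_q=(q-1)\norm{v'}_p$ and $\ip{\nabla\psi(v')}{v'}=2\psi(v')$. Hence $D(v,v')\le2q\kappa^2$ whenever $\norm v_1,\norm{v'}_1\le\kappa$.

Let $g_i^k$ be the subgradient of least Euclidean norm of $f_i^k$ at $W_i^k$. Then $\norm{g_i^k}_q\le m^{1/q}G\le eG$.
The learner starts from a fixed $W^1\in\calW$ and weights $\pi_i^1=1$. With step size $\chi=2\kappa\sqrt q/(eG\sqrt N)$, it updates
\[
W^{k+1}=\argmin_{W\in\calW}\sum_i\pi_i^k\big(\chi\ip{g_i^k}{W_i}+D(W_i,W_i^k)\big),\qquad
\pi_i^{k+1}=\pi_i^k\Big(1+\frac{f_i^k(W_i^k)}{4r}\Big).
\]
The weights multiply the regularizer as well as the losses. This is what keeps the dependence on the number of rows logarithmic.

Write $D_i^k=D(W_i^\star,W_i^k)$. The first-order optimality condition for $W^{k+1}$, tested at $W^\star$, gives
\[
\chi\sum_i\pi_i^k\ip{g_i^k}{W_i^{k+1}-W_i^\star}\le\sum_i\pi_i^k\big(D_i^k-D_i^{k+1}-D(W_i^{k+1},W_i^k)\big).
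\]
By H\"older's inequality and strong convexity,
\[
\chi\ip{g_i^k}{W_i^k-W_i^{k+1}}-D(W_i^{k+1},W_i^k)\le\chi^2e^2G^2/2 .
\]
Combining these with convexity of the losses,
\begin{equation}\label{eq:md}
\sum_i\pi_i^k\big(f_i^k(W_i^k)-f_i^k(W_i^\star)\big)\le\sum_i\pi_i^k\Big(\frac{D_i^k-D_i^{k+1}}\chi+\frac{\chi e^2G^2}2\Big).
\end{equation}
The step size was chosen so that
\begin{equation}\label{eq:tune}
\frac{2q\kappa^2}\chi+\frac{N\chi e^2G^2}2=2e\kappa G\sqrt{qN}\le r .
\end{equation}
Now assume that $\sum_{k\le k'}f_i^k(W_i^\star)\le r$ for every $i$.

In the separable case the update splits over the rows, so~\eqref{eq:md} holds for each row alone, without weights.
Summing over $k\le k'$ and using~\eqref{eq:tune} gives $\sum_{k\le k'}f_i^k(W_i^k)\le2r$.

In general, the weights are nondecreasing in $k$, so summation by parts gives
\[
\sum_{k\le k'}\pi_i^k(D_i^k-D_i^{k+1})\le2q\kappa^2\,\pi_i^{k'+1}.
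\]
As the losses are nonnegative, we also have $\sum_{k\le k'}\pi_i^kf_i^k(W_i^\star)\le r\pi_i^{k'+1}$.
Summing~\eqref{eq:md} over $k\le k'$ and using~\eqref{eq:tune}, we obtain
\[
4r\sum_i(\pi_i^{k'+1}-1)=\sum_{k\le k'}\sum_i\pi_i^kf_i^k(W_i^k)\le2r\sum_i\pi_i^{k'+1}.
\]
Thus $\sum_i\pi_i^{k'+1}\le2m$.
Moreover $f_i^k(W_i^k)\le r+2\kappa G\le4r$ for $k\le k'$, and $a\le\log_2(1+a)$ for $a\in[0,1]$. Therefore, for every $i$,
\[
\sum_{k\le k'}f_i^k(W_i^k)\le4r\log_2\pi_i^{k'+1}\le4r\log_2(2m).
\]
This completes the proof. \qed

\end{document}
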